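# The communication cost of fully decentralized fair learning

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Classifiers used in lending, hiring or medicine are often required to treat demographic groups alike, while their training data is held by institutions that will not pool it. In **decentralized learning**, these clients only exchange messages with their neighbours. This paper determines how much they must exchange to obtain a fair model.

For one fairness constraint, Labiad [18] proposed D-SearchFair, a decentralized version of SearchFair [20]. It starts from two models with opposite biases and runs a dichotomy between them. The result is a deterministic linear classifier whose empirical fairness gap is at most $\varepsilon+O(1/n)$, for groups of size $n$. That work gives no bound on the cost of the search. It also leaves open the case of several constraints, which includes more than two groups and Equalized Odds.

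**Motivation** With $m$ constraints, the two starting models become an $m$-dimensional *bracket*, and the Poincaré–Miranda theorem places a fair model inside it. The real question is whether the clients can find such a model without, in effect, pooling their data.

**Contributions** We answer this question up to logarithmic factors for every $m\ne2$, and prove that the cost is already polynomial for $m=2$.

| $m$ | Examples | Bits per link that suffice | Bits across a cut that are necessary |
|---|---|---|---|
| $1$ | Demographic Parity, 2 groups | $O(\log^2n)$ | |
| $2$ | Demographic Parity, 3 groups; Equalized Odds, 2 groups | $\tilde O(1/\varepsilon)$ | $\tilde\Omega(\min\{\sqrt n,\varepsilon^{-2/3}\})$ |
| $\ge3$ | Demographic Parity, $\ge4$ groups; Equalized Odds, $\ge3$ groups | $\tilde O(\min\{n,\varepsilon^{-2+2/m}\})$ | $\tilde\Omega(\min\{n,\varepsilon^{-2+2/m}\})$ |

- The upper bounds come from a deterministic algorithm that works on every connected topology (Theorem 5.2).
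- The lower bounds hold for every randomized protocol (Theorem 5.5). They use only $m+1$ features, give the bracket for free, and ask for no accuracy.
- In particular, **with three or more constraints, reaching the fairness level $O(1/n)$ of [18] costs as much as sending the datasets**, up to logarithmic factors.
- The same construction shows that a ham sandwich cut of $n$ points has communication complexity $\tilde\Theta(n)$ in every fixed dimension $d\ge4$ (Corollary 6.2).

## 2 RELATED WORK

Group fairness has been studied with a central server [8, 27] and without one [18]. Other methods return randomized mixtures of classifiers [1]. Like [18, 20], we ask for one linear model. We know of no earlier communication lower bound for this task.

Without fairness, separable halfspaces can be learned with logarithmic communication in fixed dimension [6]. Low-discrepancy summaries [2, 16, 17, 22] describe all models of an $m$-dimensional family with $\tilde O(\varepsilon^{-2+2/(m+1)})$ points. Our algorithm lowers this exponent by combining such summaries with the divide-and-conquer approach to fixed points of Chen and Deng [7].

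Encoding paths as a vector field goes back to Hirsch, Papadimitriou and Vavasis [14]. Communication lower bounds for fixed points were proved in high dimension [3, 10, 12, 26]. Hollender and Rubinstein [15] proved a polynomial bound in constant dimension, without a tight exponent. In these works a player may hold any Lipschitz function, whereas a client can only hold an average of $n$ halfspace indicators.

Our lower bound starts from a theorem of Göös and Rubinstein [12]. It also uses Beneš routing [5] and known representations of smooth functions by halfspaces [4, 21]. The new ingredient is a hard field that datasets can represent with no polynomial loss. Its private part depends on one variable fewer than the search space, and its public part is piecewise periodic.

For ham sandwich cuts, algorithms in fixed dimension [19] and PPA-completeness in growing dimension [9] are known. We know of no earlier polynomial communication lower bound in fixed dimension.

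## 3 BACKGROUND

The number of constraints $m$ is fixed, and constants may depend on it. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and set $\operatorname{sign}0=0$.

### 3.1 Fairness metrics

A model $\theta\in\mathbb R^d$ accepts the feature vector $X$ when $\theta\cdot X\ge0$. The sensitive attribute and the label define disjoint *cells* of the pooled data. Cell $c$ has $n_c$ points, of which $\theta$ accepts a fraction $r_c(\theta)$. We put $n=\max_cn_c$.

A fairness metric consists of $m$ pairs of cells $(c_j,c_j')$ that form the edges of a forest without isolated vertices. There are thus at most $2m$ cells. Let
$$\hat f_j(\theta)=r_{c_j}(\theta)-r_{c'_j}(\theta).$$
The model $\theta$ is **$\varepsilon$-fair** if $\|\hat f(\theta)\|\le\varepsilon$. With $k$ groups, Demographic Parity and Equality of Opportunity have $m=k-1$, and Equalized Odds has $m=2(k-1)$.

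### 3.2 Halving

The sign classes of $s$ polynomials of bounded degree in $D$ variables have $O(s^D)$ connected components in total [25]. This will let us apply the following result.

**Theorem 3.1 (Halving [22])** *Fix $D\ge1$. Suppose that a family of ranges cuts $O(s^D)$ subsets out of any $s$ points. Then from any $2s$ points one can keep $s$ so that, in every range, twice the kept count differs from the original count by $O(s^{1/2-1/(2D)}\log^{5/2}(2s))$.*

The result is stated in [22] for two-colourings. To get equal halves, add the whole set as a range and recolour the surplus.

### 3.3 End-of-Line

**Theorem 3.2 (Göös and Rubinstein)** *There are a constant $\Delta$, a finite set $\Sigma$, a map $g:\Sigma^2\to\{0,1\}$, and digraphs $H_M$ on $\{1,\dots,M\}$ of degree at most $\Delta$, with the following property. For every edge $e$, Alice holds $\alpha_e\in\Sigma$, Bob holds $\beta_e\in\Sigma$, and $e$ carries the flow $g(\alpha_e,\beta_e)$. Call a vertex $v$ unbalanced if its outflow minus its inflow differs from $\mathbb I_{v=1}$. Finding an unbalanced vertex with probability $2/3$ requires $M/\operatorname{polylog}M$ bits.*

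This follows from Lemmas 3 and 4 of [12], the second of which is due to [11]. Indeed, every unbalanced vertex solves their End-of-Line problem. Adding isolated vertices, which are balanced, gives every size $M$.

### 3.4 Extending maps

**Lemma 3.3 (Classical extension facts)**

*(a) Let $m\ge3$ and let $A\subset\mathbb R^m$ be finite. Consider a continuous map from the boundary of an $m$-cube to $\mathbb R^m\setminus A$. If its winding number about each point of $A$ is zero, it extends continuously to the cube with values in $\mathbb R^m\setminus A$.*

*(b) Let $G\subset I\times J$ be a finite bipartite graph, and let*
$$Y_G=\{(z,z')\in\mathbb C^I\times\mathbb C^J:\ z_i+z'_j\ne0\text{ for all }(i,j)\in G\}.$$
*The winding numbers of the sums $z_i+z'_j$ define an isomorphism $\pi_1(Y_G)\to\mathbb Z^G$.*

**Proof:** (a) The target is homotopy equivalent to a wedge of $(m-1)$-spheres. Since $m-1\ge2$, the Hurewicz theorem gives $\pi_{m-1}=H_{m-1}=\mathbb Z^A$.

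(b) Any three of the forms $z_i+z'_j$ are linearly independent, because a dependency needs a cycle of $G$. A generic plane section of $Y_G$ is therefore the complement of lines in general position, and its fundamental group is abelian [13]. By Zariski's hyperplane section theorem, this group is $\pi_1(Y_G)$ (see [24, Chapter 5]). Hence $\pi_1(Y_G)=H_1(Y_G)=\mathbb Z^G$. ∎

## 4 DECENTRALIZED SEARCH WITH SEVERAL CONSTRAINTS

### 4.1 Setup

The data is split arbitrarily among $K$ clients, who form a connected graph. The graph and the sizes $n_c$ are public. We count the bits sent over the links, and local computation is free.

### 4.2 Assumptions

**Assumption 1 (Finite precision)** *The features lie in a public set $\mathcal U\subset\mathbb R^d$ of size at most $n^\kappa$, for a constant $\kappa$.*

**Assumption 2 (Bracket)** *The clients know a polynomial map $\theta:[-1,1]^m\to\mathbb R^d\setminus\{0\}$ of degree at most $m$ such that $t_j\,\hat f_j(\theta(t))\ge0$ whenever $|t_j|=1$.*

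For $m=1$ this is the segment between two oppositely biased models, which Algorithm 4 of [18] searches. The natural example for general $m$ is the multi-affine interpolation of $2^m$ trained models. In that case every $\theta(t)$ is a convex combination of the corner models, so its convex loss is at most the worst of theirs.

**Assumption 3 (Few ties)** *For every $t$, at most $\nu$ data points satisfy $\theta(t)\cdot X=0$, where $\nu\ge1$.*

This is the counterpart of Assumption 6 of [18]. We write $\eta=\nu/\min_cn_c$ and $\varphi(t)=\hat f(\theta(t))$.

### 4.3 Algorithm

Choose a public set $T$ with one point in each connected component of each sign class of the polynomials $\theta(t)\cdot X$, $X\in\mathcal U$, on $[-1,1]^m$. It has $n^{O(1)}$ points. Let $-1=a_0<\dots<a_J=1$ list their first coordinates together with $\pm1$. Define the slabs
$$\Pi(i,k)=[a_i,a_k]\times[-1,1]^{m-1}.$$

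The algorithm is a dichotomy on $t_1$ in which the sign test is replaced by a test on the Brouwer degree. This degree depends only on boundary values, so the clients only have to summarize an $(m-1)$-dimensional family of models.

**Algorithm 1** Degree dichotomy

**Input:** the bracket, $\varepsilon$, and a rooted spanning tree. Set $i=0$ and $k=J$, then repeat:

1. The root broadcasts $i$ and $k$. Let $l=\lfloor(i+k)/2\rfloor$ and $S=\partial\Pi(i,l)\cup\partial\Pi(l,k)$.
2. By Lemma 5.1, the root obtains a function $\psi$ with $\|\psi-\varphi\|\le\varepsilon/4$ on $S$.
3. If $\|\psi(t)\|\le\varepsilon/2$ for some $t\in S$, the root broadcasts a point $t'\in T$ in the sign class of $t$. All clients **return** $\theta(t')$.
4. Otherwise the root picks a continuous $\tilde\psi$ with $\|\tilde\psi-\psi\|\le\varepsilon/2$ on $S$. If $\tilde\psi$ has nonzero degree on $\Pi(i,l)$, it sets $k=l$. If not, it sets $i=l$.

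## 5 THEORETICAL ANALYSIS

We first bound the cost of Algorithm 1 and then prove the lower bound. The three lemmas of this section are proved in the appendix.

### 5.1 Cost of the algorithm

**Lemma 5.1 (Boundary summary)** *Step 2 can be done deterministically. It takes $O(\log n)$ bits per link if $m=1$, and $\tilde O(\min\{n,\varepsilon^{-2+2/m}\})$ bits per link if $m\ge2$.*

**Theorem 5.2 (Fairness guarantee and cost)** *Under Assumptions 1, 2 and 3, let $12\eta\le\varepsilon\le1$. Algorithm 1 stops after $O(\log n)$ iterations, and all clients return the same $\varepsilon$-fair model of the bracket. Each link carries $O(\log^2n)$ bits if $m=1$, and $\tilde O(\min\{n,\varepsilon^{-2+2/m}\})$ bits if $m\ge2$.*

**Proof:** Every $t_0$ has a neighbourhood in which only the points tied at $t_0$ can change prediction. In that neighbourhood, $\|\varphi-\varphi(t_0)\|\le\eta$. Take a partition of unity $(\chi_s)$ subordinate to finitely many such neighbourhoods, with centres $t^{(s)}$, and put
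$$\tilde\varphi(t)=\sum_s\chi_s(t)\,\varphi(t^{(s)})+2\eta t .$$
This map is continuous, and $\|\tilde\varphi-\varphi\|\le3\eta\le\varepsilon/4$. Also $t_j\tilde\varphi_j(t)>0$ when $|t_j|=1$. The linear homotopy to the identity shows that $\tilde\varphi$ has degree $1$ on the cube.

We show that the degree of $\tilde\varphi$ on $\Pi(i,k)$ stays nonzero. On $S$ we have $\|\tilde\varphi-\psi\|\le\varepsilon/2$, so step 4 has a valid choice. If step 3 fails, then $\|\psi\|>\varepsilon/2$ on $S$, and the segment between $\tilde\varphi(t)$ and $\tilde\psi(t)$ avoids $0$. The two maps therefore have the same degree on each half. By additivity of the degree, step 4 keeps a half of nonzero degree.

After $O(\log n)$ iterations without stopping, $k=i+1$. The slab contains a zero $t^*$ of $\tilde\varphi$, and $\|\varphi(t^*)\|\le\varepsilon/4$. The component of $t^*$ in its sign class contains a point of $T$, whose first coordinate is outside $(a_i,a_k)$. Being connected, this component contains a point $t$ with $t_1\in\{a_i,a_k\}$. Then $t\in S$ and $\varphi(t)=\varphi(t^*)$, so step 3 succeeds.

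Any returned model has fairness gap at most $\varepsilon/2+\varepsilon/4$. The cost follows from Lemma 5.1. ∎

### 5.2 A lower bound for every protocol

We identify $X\in\mathbb R^{m+1}$ with the affine function $\ell(x)=(1,x)\cdot X$ on $\mathbb R^m$. A fairness gap then becomes a sum of signs of affine functions. The next lemma says how many such functions are needed to imitate a smooth one.

For real $h\in C_c^\infty(\mathbb R^D)$, write $h(x)=\int\hat h(\xi)e^{i\xi\cdot x}d\xi$. Given $R\ge1$, put
$$\|h\|_{\mathcal B}=\int|\xi|\,|\hat h(\xi)|\,d\xi,\qquad V(h)=1+|h(0)|+\min\big\{R\|h\|_{\mathcal B},\ R^{1/2}\|h\|_{H^{(D+1)/2}}\big\}.$$

**Lemma 5.3 (From functions to datasets)** *Let $2\le D\le m$, $R\le n$ and $1/n\le w\le1$. Assume $|h(0)|+\|h\|_{\mathcal B}\le n^{O(1)}$. There is a multiset $\sigma$ of $O(V(h)/w)$ nonzero affine functions with $O(\log n)$-bit coefficients such that, at every $x\in[-4R,4R]^D$, at most $D$ of them vanish and*
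$$\Big|h(x)-w\sum_{\ell\in\sigma}\operatorname{sign}\ell(x)\Big|\le\tilde O\Big(w^{\frac{D+1}{2D}}\,V(h)^{\frac{D-1}{2D}}\Big).\tag{1}$$

For an arbitrary pattern on a grid of side $N$ in $\mathbb R^m$, the available bound on $V$ is of order $N^{(m+1)/2}$. This is too large to match Theorem 5.2. The next lemma is the core of the paper, and it saves a factor $\sqrt N$ when $m\ge3$.

**Lemma 5.4 (Hard field)** *Let $m\ge2$. There is a constant $\delta\in(0,1/4]$ such that the following holds for every power of two $N$ with $2\le N\le\sqrt n$, and $M=N^{m-1}$. There are a radius $R=O(N\log N)$, distinct public points $p_1,\dots,p_M\in\mathbb Z^m$, and smooth maps $F^0,F^A,F^B:\mathbb R^m\to\mathbb R^m$. The map $F^0$ is public. The maps $F^A$ and $F^B$ depend only on Alice's and on Bob's input for $H_M$, respectively. Their sum $F=F^0+F^A+F^B$ satisfies:*

*(i) If $\|F(x)\|<3\delta$, then the lattice point nearest to $x$ is $p_v$ for an unbalanced vertex $v$.*

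*(ii) If $|x_j|=\|x\|\ge2R$, then $\operatorname{sign}(x_j)F_j(x)\ge1$.*

*(iii) On $[-4R,4R]^m$, each coordinate of the three maps agrees with a function to which Lemma 5.3 applies, with these parameters:*

- *for $m\ge3$, the function $F^0_j$ has $D=m$ and $V=\tilde O(N)$;*
- *for $m\ge3$, the functions $F_j^A$ and $F_j^B$ do not depend on $x_j$, and have $D=m-1$ and $V=\tilde O(N^{m/2})$;*
- *for $m=2$, all coordinates have $D=2$ and $V=\tilde O(N^{3/2})$.*

**Theorem 5.5 (Communication lower bound)** *Fix a fairness metric with $m\ge2$ constraints. Let $n$ be even and $1/n\le\varepsilon\le1$, and split the clients into two nonempty sides. Consider the instances with $d=m+1$ in which each side holds $n/2$ points of each cell, and which satisfy Assumptions 1, 2 and 3 with $\nu=6m^3$ and a large enough constant $\kappa$.*

*Suppose that on each such instance a protocol makes a given client output an $\varepsilon$-fair $\theta\ne0$ with probability at least $2/3$. Then the worst-case number of bits exchanged between the two sides is*
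$$\tilde\Omega\big(\min\{n,\varepsilon^{-2+2/m}\}\big)\ \text{ if }m\ge3,\qquad\tilde\Omega\big(\min\{\sqrt n,\varepsilon^{-2/3}\}\big)\ \text{ if }m=2.$$

**Proof:** Let $\mu$ be the minimum in the statement, and let $C_1$ be a large constant. Let $N$ be the largest power of two with $N^{m-1}\le\mu/\log^{C_1}n$. We may assume that $n$ is large and $N\ge2$, since otherwise $\mu$ is polylogarithmic. Alice and Bob will solve the problem of Theorem 3.2 for $M=N^{m-1}$, each simulating one side.

*Approximating the field.* Let $V^*$ be a common bound for the values $V$ in Lemma 5.4. Thus $V^*=\tilde O(N^{m/2})$ for $m\ge3$, and $V^*=\tilde O(N^{3/2})$ for $m=2$. Put $w=C_0V^*/n$ with $C_0\ge7m$ a large constant.

For each $j$, Alice applies Lemma 5.3 to $F_j^0$ and $F_j^A$, and Bob applies it to $F_j^B$. For $C_0$ large, these three multisets have at most $n/(20m)$ elements in total.

For $m\ge3$ we have $w\le\tilde O(N^{1-m/2})/\log^{C_1}n$, where the hidden factor does not depend on $C_1$. The exponent of $N$ in the error (1) is
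$$\frac{(1-\frac m2)m+\frac m2(m-2)}{2(m-1)}=0\quad\text{for }F^A_j,F^B_j,$$
$$\frac{(1-\frac m2)(m+1)+(m-1)}{2m}=\frac{3-m}4\le0\quad\text{for }F^0_j.$$
For $m=2$ we have $w\le\tilde O(N^{-1/2})/\log^{C_1}n$, and the exponent is $-\frac38+\frac38=0$. So for $C_1$ large, each of the three errors is at most $\delta/3$. The choice of $N$ also gives
$$wn\varepsilon=C_0V^*\varepsilon\le\delta\qquad\text{and}\qquad 4mw\le\delta.\tag{2}$$

*Guards.* For each $j$, Alice adds the functions $x_j-r$ and $x_j+r$ for $\lfloor n/(8m)\rfloor$ distinct public values $r\in(2R,4R)$ of $O(\log n)$ bits. Let $\sigma_j$ consist of these guards and the three multisets above. Define
$$\Phi_j(\theta)=\sum_{X\in\sigma_j}\operatorname{sign}(\theta\cdot X).$$

*The datasets.* Delete edge $j$ from the forest. For each $X\in\sigma_j$, its owner puts $X$ in every cell still connected to $c_j$, and $-X$ in every other cell. Doing this for all $j$ uses at most $0.3n$ points per cell. Each player then fills every cell up to $n/2$ points with copies of $(1,0,\dots,0)$.

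For $i\ne j$, the cells $c_j$ and $c'_j$ receive the same points from $\sigma_i$. They also receive the same filler. Hence
$$\hat f_j(\theta)=\Phi_j(\theta)/n\qquad\text{for every }\theta .$$

*Every fair model reveals a solution.* Let $\theta=(\theta_0,\dots,\theta_m)\ne0$ be $\varepsilon$-fair. By (2), $\|w\Phi(\theta)\|\le\delta$. Since $\Phi$ is odd, we may assume $\theta_0\ge0$.

Suppose that $|\theta_j|>4R\theta_0$ for some $j\ge1$. Then all guards of $\sigma_j$ have the same sign, so
$$w|\Phi_j(\theta)|\ge w\Big(\frac n{5m}-\frac n{20m}\Big)\ge1,$$
a contradiction. After scaling we therefore have $\theta=(1,x)$ with $\|x\|\le4R$.

Suppose next that $|x_j|=\|x\|\ge2R$. Each pair of guards in $\sigma_j$ contributes either zero or a term with the sign of $x_j$. By (ii),
$$\operatorname{sign}(x_j)\,w\Phi_j(1,x)\ge1-\delta>\delta,\tag{3}$$
again a contradiction.

So $\|x\|<2R$. There the guards cancel, and $\|F(x)\|\le2\delta$. By (i), $x$ identifies an unbalanced vertex. The player who holds $\theta$ announces this vertex with $O(\log M)$ bits. By Theorem 3.2, the protocol has used $\tilde\Omega(M)=\tilde\Omega(\mu)$ bits.

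*The assumptions.* Assumption 1 holds because all coefficients have $O(\log n)$ bits. Inequality (3) holds at every $x$ with $|x_j|=\|x\|=2R$, so $\theta(t)=(1,2Rt)$ is a bracket. No guard or filler vanishes on it. Each of the $3m$ other multisets has at most $m$ ties, repeated in at most $2m$ cells. This gives $\nu=6m^3$. ∎

### 5.3 Data heterogeneity and topology

The cost per link in Theorem 5.2 depends neither on $K$ nor on the spectral gap. Theorem 5.5 applies to every cut of every graph. A better topology can therefore spread the traffic over more links, but it cannot lower the traffic across a cut below this bound.

On a ring, a balanced cut has two links, so the two theorems also match per link when $m\ge3$. Consider any method that sends $\tilde O(1)$ bits per link and round, such as D-SGD or gossip at logarithmic precision. On a ring it needs $\tilde\Omega(n)$ rounds to reach fairness $O(1/n)$.

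If all clients hold the same dataset, no communication is needed. A small amount of heterogeneity already makes the problem hard.

**Corollary 5.6** *Let $m\ge3$ and $1/n\le\varepsilon\le\zeta\le1$, with $n$ and $\zeta n$ even. The task of Theorem 5.5 needs $\tilde\Omega(\min\{\zeta n,(\zeta/\varepsilon)^{2-2/m}\})$ bits even if the empirical distributions of the two sides are within total variation distance $\zeta$.*

**Proof:** Apply Theorem 5.5 with $\zeta n$ and $\varepsilon/\zeta$. Then add the same filler on both sides until each cell has $n$ points. This multiplies all gaps by $\zeta$. ∎

## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Intercept and accuracy

If the features contain a constant coordinate, the constant classifiers are fair for free. The lower bound then holds for accurate models.

**Proposition 6.1** *For Demographic Parity, Theorem 5.5 holds for features in $\{1\}\times\mathbb R^m$ and $\nu=12m^3$, provided the output must also have training error at most $1/(4m)$. This remains true when every model of the bracket has error at most $1/(100m)$.*

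**Proof:** Build the multisets $\sigma_j$ without guards, using $n'=2\lfloor n/(200m)\rfloor$ in place of $n$ and $\varepsilon n/n'$ in place of $\varepsilon$. Define $2m$ *anchors*: the functions $x_j+4R$ with label $+1$, and $x_j-4R$ with label $-1$. Fix a public point $x^*\in(8R,9R)^m$ at which no nonzero affine function with rational coefficients vanishes.

Let $\ell\in\sigma_j$. If $\ell(x^*)>0$, put two copies of $\ell$ in each cell on the side of $c_j$, and one anchor of each label in every other cell. If $\ell(x^*)<0$, use $-\ell$ and exchange the two roles. Give these copies arbitrary labels. Fill all cells identically, with nearly equal numbers of the $2m$ anchors.

The models of the bracket classify all anchors correctly, so their error is at most $1/(100m)$. Conversely, a model of error at most $1/(4m)$ classifies every anchor correctly. It is then a positive multiple of $(1,x)$ with $\|x\|\le4R$.

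For such a model, $n\hat f_j$ differs from $\Phi_j$ by at most the number of ties, which is at most $3m$. By (2), $\varepsilon$-fairness gives $\|F(x)\|\le2\delta+3mw<3\delta$, and (i) applies. The bracket condition follows from (ii) as before.

Finally, all feature vectors satisfy $(1,x^*)\cdot X>0$. Rescaling each of them and making one linear change of coordinates sets their first coordinate to $1$. ∎

### 6.2 Ham sandwich cuts

A ham sandwich cut of $d$ finite sets in $\mathbb R^d$ is a hyperplane with at most half of each set strictly on each side. One always exists [23].

**Corollary 6.2** *Let two players share $d$ sets of at most $n$ points in $\mathbb R^d$ with $O(\log n)$-bit coordinates. Finding a ham sandwich cut has randomized communication complexity $\tilde\Theta(n)$ for every fixed $d\ge4$, and $\tilde\Omega(\sqrt n)$ for $d=3$.*

**Proof:** Sending all points gives the upper bound. For $d\ge4$, take $\sigma_1,\sigma_2,\sigma_3\subset\mathbb R^4$ from the proof of Theorem 5.5, with $m=3$ and $\varepsilon=1/n$. Separate repeated points by positive scaling. Add the singletons $\{0\},\{e_5\},\dots,\{e_d\}$.

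A cut contains every singleton, so it is $\theta^\perp$ for some nonzero $\theta\in\mathbb R^4$. The guards are a strict majority of each $\sigma_j$. Hence $\theta$ is a multiple of $(1,x)$ with $\|x\|\le4R$. At most $3m+1$ points of $\sigma_j$ lie on the cut, so $|\Phi_j(\theta)|\le3m+1$. By (2), $\|w\Phi(\theta)\|\le\delta$, and $\theta$ reveals an unbalanced vertex as before. For $d=3$, use $m=2$. ∎

### 6.3 Limitations

We have not determined the exponent for $m=2$, which lies between $2/3$ and $1$. Our sharp construction uses Lemma 3.3(a), and that statement is false in the plane.

The lower bounds are worst-case statements about one deterministic linear model on the given features. They do not cover randomized mixtures or richer feature maps.

Algorithm 1 is designed to save communication only. It needs a bracket, its summaries contain raw data points, and it need not return the most accurate fair model.

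## 7 CONCLUSION

A dichotomy makes one fairness constraint almost free to enforce in a decentralized network. With two constraints, every protocol needs polynomial communication. With $m\ge3$ constraints the cost is $\tilde\Theta(\min\{n,\varepsilon^{-2+2/m}\})$, and at fairness level $O(1/n)$ this is the cost of centralizing the data.

## APPENDIX

### Proof of Lemma 5.1

For $m=1$, the set $S$ has at most three points, and the clients add their exact counts up the tree.

For $m\ge2$, the set $S$ is a union of $O(1)$ boxes of dimension $m-1$. Theorem 3.1 therefore applies with $D=m-1$ to the ranges $\{X:\theta(t)\cdot X\ge0\}$, $t\in S$. Call its error $E(s)$.

We use the merge-and-reduce scheme (see [2]), separately for each cell. Points start with weight $1$. Each client collects its own points and those sent by its children. As long as it has $2s$ points of equal weight, it halves them and doubles the weight of those it keeps. It then sends what remains to its parent. This is $O(\min\{n,s\log n\})$ points of $O(\log n)$ bits each.

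In the whole tree there are at most $n_c/(2^{i+1}s)$ halvings at weight $2^i$. Each changes the weight of a range by at most $2^iE(s)$. The root thus knows $r_c(\theta(t))$ on $S$ up to
$$O\big(E(s)\log n/s\big)=\tilde O\big(s^{-m/(2m-2)}\big).$$
This is at most $\varepsilon/8$ for some $s=\tilde O(\varepsilon^{-2+2/m})$. ∎

### Proof of Lemma 5.3

*Integral representation.* This step follows [4, 21]. In polar coordinates,
$$h(x)=\int_{S^{D-1}}h_\omega(\omega\cdot x)\,d\omega,\qquad h_\omega(r)=\frac12\int_{\mathbb R}\hat h(\lambda\omega)e^{i\lambda r}|\lambda|^{D-1}d\lambda,$$
and $h_\omega$ is real. Let $R'=4R\sqrt D$. For $|y|\le R'$,
$$h_\omega(y)=\frac{h_\omega(R')+h_\omega(-R')}2+\frac12\int_{-R'}^{R'}\operatorname{sign}(y-r)\,h_\omega'(r)\,dr .$$
The triangle inequality and Plancherel's theorem give
$$\int\sup_r|h'_\omega(r)|\,d\omega\le\|h\|_{\mathcal B},\qquad\iint|h_\omega'(r)|^2\,dr\,d\omega=\pi\int|\xi|^{D+1}|\hat h(\xi)|^2d\xi .$$
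Using Cauchy–Schwarz for the second bound, the integral of $|h'_\omega(r)|$ over $|r|\le R'$ and all $\omega$ is $O(V(h))$. Evaluating at $x=0$ shows that the total constant term is also $O(V(h))$.

On the cube we therefore have $h(x)=\int\operatorname{sign}\ell(x)\,d\mu(\ell)$. Here $\mu$ is a positive measure of mass $V_0=O(V(h))$ on the functions $\pm(\omega\cdot x-r)$ and $\pm1$. For every $x$ and $0<\iota<1$, it satisfies
$$\mu\{\ell:|\ell(x)|\le\iota\}\le\iota\,\|h\|_{\mathcal B}.\tag{4}$$

*Sampling.* If $V_0\le w$, take $\sigma$ empty. Otherwise put $k=\lceil V_0/w\rceil$, and choose $k'=2^ik$ in $[k^2,2k^2)$. Note that $k'\le n^{O(1)}$. Draw $k'$ independent functions from $\mu/V_0$, and round their coefficients to $C\log n$ bits.

Fix $x$ in the cube. By (4), the probability that a rounded function vanishes at $x$, or has changed sign there, is at most $n^{-C'}$. Increasing $C$ makes $C'$ as large as we wish.

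Now fix $D+1$ of the functions and reveal them one at a time. As long as the common zero set of those revealed meets the cube, pick a point of the cube in it. Except with probability $n^{-C'}$, the next function is nonzero at that point, so the dimension of the zero set drops. By a union bound, with probability above $2/3$ no $D+1$ functions have a common zero in the cube.

By uniform convergence for VC classes, with probability above $2/3$ the average of $\operatorname{sign}\ell(x)$ is within $O(1/k)$ of $h(x)/V_0$ on the whole cube. Fix a sample with both properties.

*Halving.* Apply Theorem 3.1 $i$ times, with the ranges $\{\ell(x)>0\}$ and $\{\ell(x)<0\}$. This leaves $k$ functions. The errors form a geometric series, so the average changes by $\tilde O(k^{-(D+1)/(2D)})$. Multiplying by $wk=V_0+O(w)$, and using $|h|\le V_0$, gives a total error of $\tilde O(wk^{(D-1)/(2D)})$. This is (1). ∎

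### A wiring lemma

For a finitely supported function $a$ on $\mathbb Z^m$, let $\|a\|_{\mathcal W}$ be the mean of $|\sum_va(v)e^{-i\xi\cdot v}|$ over $\xi\in[0,2\pi]^m$. We use three standard properties of this norm:

- It is submultiplicative under pointwise products.
- It is invariant under affine automorphisms of $\mathbb Z^m$.
- The indicator of a box with sides at most $R$ has norm $O(\log^mR)$, by the usual bound on the Dirichlet kernel.

**Lemma A.1 (Wiring)** *Let $m\ge3$ and $M=N^{m-1}$. There are axis-parallel lattice segments, called wires, and distinct lattice points $p_1=0,p_2,\dots,p_M$. They all lie in $\{x_1\ge0\}$, within distance $O(N\log N)$ of the origin, and they satisfy:*

*(a) Distinct wires lie on distinct lines.*

*(b) Each edge $(u,v)$ of $H_M$ has a walk from $p_u$ to $p_v$ made of whole wires. In total, each wire is traversed $O(1)$ times.*

*(c) The sets $E_j=\{v\in\mathbb Z^m:[v,v+e_j]\text{ lies in a wire}\}$ have $\|\mathbb I_{E_j}\|_{\mathcal W}\le\operatorname{polylog}N$.*

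Wires are allowed to cross.

**Proof:** Identify the vertices of $H_M$ with $Y=\{0,\dots,N-1\}^{m-1}$, vertex $1$ being $0$. Put
$$p_y=\pi(y)=\Big(y,-\sum_iy_i\Big).$$
An element of $Y$ has $L=(m-1)\log_2N$ bits. Switching on bit $k$ adds a vector $s_k=2^re_i$, for some $i<m$ and $2^r\le N/2$.

*The template.* In the first three coordinates, consider the polygonal paths
$$\text{trunk: }(0,0,0),(1,0,0),(1,1,0),(1,1,1),$$
$$\text{bypass: }(1,0,0),(1,0,1),(3,0,1),(3,1,1),(3,1,0),(1,1,0).$$
For $0\le k<L$, stage $k$ is this figure translated by $k(1,1,1)$. The trunks of successive stages form one path.

On each segment, take the difference of its two constant coordinates. The values are $0,-1,1$ in direction $e_1$; they are $1,2$ in direction $e_2$; and they are $0,1,2$ in direction $e_3$. Translation by a nonzero multiple of $(1,1,1)$ preserves these values and moves each line. Hence all segments of all stages lie on distinct lines.

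Append to each bypass one segment of length zero in each direction $e_4,\dots,e_m$. Dilate everything by $(m+2)N$. In the bypass of stage $k$, where $s_k=2^re_i$, add $2^re_i$ to the first step in direction $e_i$, and add $-2^re_m$ to the first step in direction $e_m$. The end of the bypass moves by $\pi(s_k)$. Each line moves by at most $N/2$, so parallel lines remain more than $mN$ apart in the maximum norm.

The wires are the translates of the nondegenerate segments by $\pi(y)$, for $y\in Y$. They lie in the stated region.

*(a)* We have $\|\pi(y)-\pi(y')\|<mN$, so copies of different segments lie on different lines. For $y\ne y'$, the vector $\pi(y)-\pi(y')$ is nonzero and has coordinate sum zero, so it is parallel to no axis. Copies of the same segment therefore lie on different lines too.

*(b)* By König's edge-colouring theorem, the edges of $H_M$ split into at most $\Delta$ partial permutations of $Y$. Extend each to a permutation. By Beneš's theorem [5], a permutation is a composition of $2L$ rounds that treat the bits in the order $0,\dots,L-1,L-1,\dots,0$. Each round swaps some pairs that differ only in its bit.

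Put a token on each $p_y$. Send the tokens out along their copies of the trunk and then back, performing the round for bit $k$ at each passage through stage $k$. To swap $y$ and $y+s_k$, the two tokens use copy $y$ of the bypass, which joins trunk $y$ to trunk $y+s_k$. Each wire is traversed $O(1)$ times. Keep the walks that correspond to edges of $H_M$.

*(c)* The set $E_j$ is a disjoint union of $O(L)$ sets of the form $\{v_0+\pi(y)+te_j:y\in Y,\ 0\le t<t_0\}$. The vectors $e_1-e_m,\dots,e_{m-1}-e_m,e_j$ form a basis of $\mathbb Z^m$. Each of these sets is thus the image of a box under an affine automorphism of $\mathbb Z^m$. ∎

### Proof of Lemma 5.4

**The background field.** Let $\mathcal K=\{x:|(x_2,\dots,x_m)|<-x_1/2\}$, a cone around $-e_1$. Choose a smooth homotopy $\Psi_\lambda$ of self-maps of $S^{m-1}$ with $\Psi_1$ the identity and $\Psi_0=e_1$ outside $\mathcal K$. It is obtained by sliding along the meridians towards $e_1$.

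Let $\lambda(\cdot)$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a constant $\rho$ chosen below, put
$$Z(x)=\rho\,\Psi_{\lambda(|x|/R)}(x/|x|)\qquad\text{for }|x|\ge1/4,$$
and cut $Z$ off smoothly near the origin. Write $z_0=\rho e_1$. Then:

- $Z=z_0$ outside $\mathcal K$ when $1/4\le|x|\le R$;
- $Z=\rho x/|x|$ when $|x|\ge2R$;
- the derivatives of $Z$ of order $k$ are $O((1+|x|)^{-k})$.

Use a smooth dyadic partition of unity. On $[-4R,4R]^m$, each coordinate of $Z$ equals a finite sum $\sum_{i\ge0}h_i(x/2^i)$, where the $h_i$ have uniformly bounded supports and derivatives. Since $\|h(\cdot/2^i)\|_{\mathcal B}=2^{-i}\|h\|_{\mathcal B}$, this sum has $\mathcal B$-norm $O(1)$.

**The case $m\ge3$.** Take the wires of Lemma A.1. Let $R=O(N\log N)$ be an integer such that the ball of radius $R-m$ contains them. We use $v$ for lattice points, and $x_{-j}$ for $x$ without its $j$th coordinate.

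*Step 1: labels.* A wire carries the flow $\sum\pm g(\alpha_e,\beta_e)$ in its positive direction, with one term for each traversal. Alice encodes the list of signs and symbols $\alpha_e$ as an integer $a<q_0$. Bob encodes the list of symbols $\beta_e$ as an integer $b<q_0$. Here $q_0$ is a constant, and $0$ encodes the empty list.

Put $q=q_0^2-1$. The *label* $s=a+q_0b\in\{0,\dots,q\}$ determines the flow through a fixed integer-valued function $\gamma(s)$.

By (a), we can give this label to the **entire line** that contains the wire. All other axis-parallel lattice lines get the label $0$. Let $z(v)\in\{0,\dots,q\}^m$ list the labels of the $m$ lines through $v$. Its coordinate $z_j(v)$ depends only on $v_{-j}$.

The *type* of $v$ is the list of bits $\mathbb I_{E_j}(v)$ and $\mathbb I_{E_j}(v-e_j)$, for $j\le m$. For $z\in\{0,\dots,q\}^m$, define
$$\operatorname{div}_v(z)=\sum_j\big(\mathbb I_{E_j}(v)-\mathbb I_{E_j}(v-e_j)\big)\gamma(z_j).$$
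Call $z$ *admissible at $v$* if $\operatorname{div}_v(z)=\mathbb I_{v=0}$.

The number $\operatorname{div}_v(z(v))$ is the net outflow at $v$, and a walk contributes to it only at its two ends. So $z(v)$ is inadmissible at $v$ exactly when $v$ is the point $p_u$ of an unbalanced vertex $u$.

*Step 2: the private field.* Fix a smooth $\chi:\mathbb R^{m-1}\to[0,1]$ that is supported in $(-\frac12,\frac12)^{m-1}$ and equals $1$ on $[-\frac14,\frac14]^{m-1}$. Put
$$U_j(x)=\sum_{v_{-j}\in\mathbb Z^{m-1}}z_j(v)\,\chi(x_{-j}-v_{-j}).$$
Since labels are sums $a+q_0b$, we have $U=U^A+U^B$, and each player knows one term. Set $F^A=-U^A$ and $F^B=-U^B$.

The *core* of $v$ is $v+[-\frac14,\frac14]^m$. For $v\in E_j$, the box between the cores of $v$ and $v+e_j$ is a *pipe* of direction $j$. The field $U$ has three properties:

- Everywhere, $U$ lies in $Q=[0,q]^m$.
- On a pipe of direction $j$, $U$ lies in $O_j=\{z\in Q:z_j\in\mathbb Z\}$.
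- On the core of $v$, $U$ equals $z(v)$.

*Step 3: the public field.* We build a map $P$ that does not depend on the labels and that can equal $U$ only in cores where $z(v)$ is inadmissible. Take $\rho=(q+1)\sqrt m$. Then $Q$ lies inside the sphere of radius $\rho$, and $\|Z-U\|\ge1$ for $|x|\ge1/4$.

The set $O_j$ consists of $q+1$ disjoint flat sheets, and its complement is connected. The boundary of a thin box around one sheet winds once about that sheet and zero times about the others. Adding multiples of these classes in $\pi_{m-1}(\mathbb R^m\setminus O_j,z_0)$ gives a continuous map
$$W_j:[-\tfrac14,\tfrac14]^{m-1}\to\mathbb R^m\setminus O_j$$
that equals $z_0$ on the boundary and winds $-\gamma(s)$ times about the sheet $z_j=s$, for every $s$. Here the domain is oriented as the face of a core with outward normal $e_j$.

On the pipe from $v$ to $v+e_j$, put $P(x)=W_j(x_{-j}-v_{-j})$. Call a core *active* if it has nonzero type or is the core of the origin. Outside the pipes and the interiors of active cores, put $P=Z$.

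All wires lie in $\{x_1\ge0\}$. The cone $\mathcal K$ therefore meets no pipe, and the only active core that it meets is that of the origin. It enters this core through the face $x_1=-\frac14$, which has no pipe. So $Z=z_0$ on the lateral boundary of every pipe, and the two definitions fit together continuously.

It remains to fill the active cores. Fix one, with centre $v$, and fix $z\in\{0,\dots,q\}^m$. On the boundary of each face of the core, $P$ equals $z_0$. The winding number of $P$ about $z$ is therefore a sum over the faces:

- a face with a pipe and outward normal $\pm e_j$ contributes $\mp\gamma(z_j)$;
- the face that meets $\mathcal K$ contributes $1$, because $\Psi_0$ has degree $1$;
- every other face contributes $0$.

The total is $\mathbb I_{v=0}-\operatorname{div}_v(z)$, which vanishes for every admissible $z$. By Lemma 3.3(a), $P$ extends over the core while avoiding **all** admissible points at once. Fix one extension for each type, and separate ones for the origin.

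Only finitely many maps are used in the pipes and active cores, and they do not depend on $N$. By compactness, there is a constant $\delta\in(0,\frac14]$ such that $\|P-U\|\ge4\delta$ outside the cores where $z(v)$ is inadmissible.

*Step 4: smoothing.* The map $P-Z$ is continuous. Its restriction to the unit cube centred at $v$ depends only on the type of $v$ and on whether $v=0$. Its modulus of continuity is thus independent of $N$. Choose a fixed mollifier $\vartheta$, supported in the unit ball, that changes $P-Z$ by at most $\delta$. Set
$$F^0=Z+(P-Z)*\vartheta .$$
Then $F=F^0-U$ satisfies (i). If $|x_j|=\|x\|\ge2R$, then $\operatorname{sign}(x_j)F_j(x)\ge\rho/\sqrt m-q=1$, which is (ii).

*Step 5: norms.* As functions on $\mathbb R^{m-1}$, $F_j^A$ and $F_j^B$ have bounded derivatives of each order and are supported in a ball of radius $R$. Their $\mathcal B$-norms are $R^{O(1)}$, and their Sobolev norms are $O(R^{(m-1)/2})$. Hence $V=O(R^{m/2})=\tilde O(N^{m/2})$.

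Each coordinate of $(P-Z)*\vartheta$ is a sum of $O(1)$ functions
$$h(x)=\sum_{v\in S}h_0(x-v).$$
Here $h_0\in C_c^\infty$ belongs to a fixed finite list. The set $S$ is either $\{0\}$ or the set of nonzero lattice points of a given nonzero type.

The indicator of a nonzero type is a polynomial of bounded degree, without constant term, in translates of the functions $\mathbb I_{E_j}$. By (c), $\|\mathbb I_S\|_{\mathcal W}\le\operatorname{polylog}N$. Moreover $\hat h(\xi)=\hat h_0(\xi)\sum_{v\in S}e^{-i\xi\cdot v}$, and the second factor is periodic. Therefore
$$\|h\|_{\mathcal B}\le(2\pi)^m\,\|\mathbb I_S\|_{\mathcal W}\ \sup_\xi\sum_{k\in2\pi\mathbb Z^m}|\xi+k|\,|\hat h_0(\xi+k)|\le\operatorname{polylog}N .$$
Together with the bound for $Z$, this gives $V=\tilde O(N)$ for $F_j^0$. This proves (iii).

**The case $m=2$.** Here $M=N$. Take the grid $\{0,\dots,N-1\}^2$, the points $p_u=(u-1,u-1)$, $R=4N$ and $\rho=\sqrt2$. Route each edge of $H_M$ first horizontally and then vertically. Each unit edge of the grid is used at most $\Delta$ times.

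As in Step 1, the flow on a unit edge is a fixed function $\gamma(a,b)$ of two labels from a finite set, one held by each player. Labels now belong to unit edges rather than to lines.

Identify $\mathbb R^2$ with $\mathbb C$, and apply Lemma 3.3(b) to the complete bipartite graph on the labels. We obtain loops $A_a$ based at $z_0$ and loops $B_b$ based at $0$. For every pair $(a,b)$, the sum $A_a+B_b$ avoids $0$ and has winding number $-\gamma(a,b)$.

We define maps $P^A$ and $P^B$ using the unit squares centred at the grid points. Consider the side between the squares of $v$ and $v+e_j$, traversed counterclockwise around $v$. On it, put $P^A=A_a$ and $P^B=B_b$, where $(a,b)$ labels the edge $[v,v+e_j]$. On the outer sides and outside the squares, put $P^A=Z$ and $P^B=0$.

Fix a square with centre $v$. Let $I$ and $J$ be the sets of all possible label lists of Alice and of Bob on its inner sides. Let $G\subset I\times J$ consist of the pairs with net outflow $\mathbb I_{v=0}$.

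Taken together, the boundary values for all lists in $I$ and $J$ form one loop in $Y_G$. As in Step 3, its winding number for each pair of $G$ is $\mathbb I_{v=0}$ minus the net outflow, which is zero. By Lemma 3.3(b), the loop extends over the square. Inside the square, each player uses the coordinate of this extension indexed by their own list.

Finitely many extensions suffice, and they do not depend on $N$. So there is a constant $\delta\in(0,\frac14]$ with $\|P^A+P^B\|\ge4\delta$ outside the open squares of unbalanced vertices. With a fixed mollifier $\vartheta$ that changes each of $P^A-Z$ and $P^B$ by at most $\delta/2$, put
$$F^0=Z,\qquad F^A=(P^A-Z)*\vartheta,\qquad F^B=P^B*\vartheta .$$
Properties (i) and (ii) follow as in Step 4. The maps $F^A$ and $F^B$ have bounded derivatives and are supported in a disc of radius $R$, so $V=O(R^{3/2})$. For $Z$ we have $V=O(R)$. This proves (iii). ∎
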